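# On Lorentzian polynomials related to even factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even factors were introduced by W.H. Cunningham and J.F. Geelen as a generalization of matchings. T. Király and M. Makai proved a weighted min-max formula for them in hardly symmetric weighted digraphs, where every odd dicycle can be reversed without changing its weight. We ask how much of the Heilmann–Lieb theorem on counting matchings extends to this setting. We prove that the polynomial which enumerates even factors by their sets of tails and heads is Lorentzian if and only if the weighted digraph is hardly symmetric. In such digraphs the weighted numbers of even factors of each size are therefore ultra log-concave, also under two matroid constraints. Real-rootedness does not extend: it fails for an unweighted hardly symmetric digraph on 16 vertices.

## 1 Introduction

An *even factor* of a digraph is an edge set whose components are dipaths and dicycles of even length [6]. Our digraphs have no loops or parallel edges, and dicycles of length two are allowed. Let $G=(V,A)$ be a digraph and $c:A\to\mathbb R$. We call $G$ *hardly symmetric* if the reverse $\overline C$ of every odd dicycle $C$ also belongs to $G$. The *pair* $(G,c)$ is hardly symmetric if in addition $c(C)=c(\overline C)$ for every odd dicycle $C$. The later literature uses the name *odd-cycle-symmetric*.

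Much of the optimization theory of matchings extends to this class. Pap and Szegő [13] gave a Berge–Tutte type formula, and Király and Makai [11] proved primal and dual integrality for hardly symmetric pairs with integer weights. Iwata and Takazawa [10] added matroid constraints. Kobayashi and Takazawa [12] showed that the degree sequences of even factors form a jump system exactly when $G$ is hardly symmetric. They also showed that, for hardly symmetric pairs, the maximum weight is an M-concave function of the degree sequence.

The present paper is about the *number* of even factors. By the theorem of Heilmann and Lieb [9], the matching polynomial $\sum_M t^{|M|}$ of a graph has only real zeros. The polynomial $E(t)=\sum_F t^{|F|}$ of even factors inherits this property in the two extreme cases of hard symmetry. If $G$ has no odd dicycle, then $E$ is the matching polynomial of a bipartite graph. If $G$ is symmetric, then $E$ is the square of the matching polynomial of the underlying graph, because a path or an even cycle can be oriented in two ways and can be split between two matchings in two ways. What remains true in between?

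We show that the zeros need not be real (Theorem 5.1). What survives is the Lorentzian property of Brändén and Huh [4], and it characterizes hardly symmetric pairs.

Put $w(e)=\exp c(e)$ and $w(F)=\prod_{e\in F}w(e)$. Let $T(F)$ and $H(F)$ be the sets of tails and heads of the edges in $F$. Let $N(T,H)$ be the sum of $w(F)$ over the even factors with $T(F)=T$ and $H(F)=H$. Writing $x^U=\prod_{v\in U}x_v$, we define the *even factor polynomial*
$$f_{G,c}(x,y)=\sum_{F\text{ even factor}}w(F)\,x^{V-T(F)}y^{H(F)}=\sum_{T,H}N(T,H)\,x^{V-T}y^H .$$
It is homogeneous of degree $|V|$ and multi-affine. Our main result is the following.

**Theorem 1.1.** *Let $G=(V,A)$ be a digraph and $c:A\to\mathbb R$. The polynomial $f_{G,c}$ is Lorentzian if and only if $(G,c)$ is a hardly symmetric pair.*

The closest earlier statement comes from combining [12] with [4, Theorem 3.14]. It gives the Lorentzian property when each coefficient $N(T,H)$ is replaced by its largest summand. Similarly, the log-concavity theorems for bimatroids [8, 14] count each feasible pair $(T,H)$ once. These results do not control the multiplicities $N(T,H)$, which include permanents and squares of hafnians.

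As consequences we obtain, for hardly symmetric pairs, extensions of Schweitzer's ultra log-concavity theorem for matroid intersection [15] and of Alexandrov's inequality for permanents [1].

To prove sufficiency, we reduce to symmetric weights and then, by induction, to one type of quadratic form. We write this form as a product of two linear forms minus a sum of squares indexed by paths. To prove necessity, we determine the possible chords of a shortest odd dicycle violating the weight condition.

## 2 Preliminaries

A set $J\subseteq\mathbb Z^n_{\ge0}$ is *M-convex* if for all $a,b\in J$ and every $i$ with $a_i>b_i$, there is a $j$ with $a_j<b_j$ and $a-\chi_i+\chi_j\in J$. A homogeneous polynomial of degree $d$ with nonnegative coefficients is *Lorentzian* if its support is M-convex and each of its partial derivatives of order $d-2$ is a quadratic form with at most one positive eigenvalue.

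**Lemma 2.1** (Brändén and Huh [4]). *The class of Lorentzian polynomials is closed under*

1. *products;*
2. *substituting linear forms with nonnegative coefficients, possibly zero, for the variables;*
3. *nonnegative linear combinations of first partial derivatives;*
4. *taking the multi-affine part.*

*Moreover, for $a_k\geq 0$, the form $\sum_k a_k\xi^{m-k}\eta^k$ is Lorentzian if and only if the sequence $a_k/\binom mk$ is log-concave and has no internal zeros.*

The next lemma consists of two special cases of [7, Corollary 4.6]. Its first half is due to [2, 4].

**Lemma 2.2** (Eur and Huh). *For a matroid on $U$, the polynomial $\sum_S \xi^{|U-S|}x^S$ is Lorentzian if $S$ runs over the independent sets, and also if $S$ runs over the spanning sets.*

Kobayashi and Takazawa [12] proved that the vectors $(\chi_{T(F)},\chi_{H(F)})$ form a jump system if and only if $G$ is hardly symmetric. Reflecting coordinates preserves jump systems, and the jump systems with constant coordinate sum are the M-convex sets. Their theorem can therefore be stated as follows.

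**Lemma 2.3** (Kobayashi and Takazawa). *The support of $f_{G,c}$ is M-convex if and only if $G$ is hardly symmetric.*

A *block* is a maximal strongly connected subgraph whose underlying graph is 2-vertex-connected. Blocks are edge-disjoint, and every odd dicycle lies in a non-bipartite block. We need Lemmas 2.1 and 2.3 of [11], the first of which is due to Z. Király.

**Lemma 2.4.** *Every non-bipartite block $B$ of a hardly symmetric digraph $G$ is symmetric. If $(G,c)$ is a hardly symmetric pair, then there is a function $\pi:V(B)\to\mathbb R$ such that $c(uv)-\pi(v)=c(vu)-\pi(u)$ for every edge $uv$ of $B$.*

Replacing each $c(uv)$ by $c(uv)-\pi(v)$ will be called *rescaling*. It multiplies each variable $y_v$ by a positive constant, so it does not affect the Lorentzian property. It also leaves $c(C)-c(\overline C)$ unchanged.

## 3 Pairing and gluing

This section describes two ways of combining Lorentzian polynomials. The operators are standard. The first is used for matroid intersection in [3], and multi-affine parts are used for matchings in [5].

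**Lemma 3.1.** *Suppose that $\sum_{S\subseteq U}g_S\,x^S$ and $\sum_{S\subseteq U}g'_S\,(x')^{U-S}$ are Lorentzian, where $g_S$ and $g'_S$ are polynomials in other variables. Then $\sum_S g_Sg'_S$ is Lorentzian.*

*Proof.* Apply $\prod_{v\in U}(\partial_{x_v}+\partial_{x'_v})$ to the product of the two polynomials and set $x=x'=0$. □

**Lemma 3.2.** *Let $G$ be the edge-disjoint union of $G_1$ and $G_2$, and suppose that each odd dicycle of $G$ lies in $G_1$ or in $G_2$. If $f_{G_1,c}$ and $f_{G_2,c}$ are Lorentzian, then so is $f_{G,c}$.*

*Proof.* Adding an isolated vertex $v$ multiplies the polynomial by $x_v$, so we may assume that both subgraphs have vertex set $V$. The even factors of $G$ are exactly the sets $F_1\cup F_2$, where $F_i$ is an even factor of $G_i$, the two tail sets are disjoint, and the two head sets are disjoint.

Take the multi-affine part of $f_{G_1,c}(x',y)f_{G_2,c}(x'',y)$. This removes the pairs $(F_1,F_2)$ with a common head. Next apply $\prod_v(\partial_{x'_v}+\partial_{x''_v})$ and set $x'=x''=x/2$. At each vertex this maps
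$$x'_vx''_v\mapsto x_v,\qquad x'_v\mapsto1,\qquad x''_v\mapsto 1,\qquad 1\mapsto0 .$$
The result is $f_{G,c}$, which is Lorentzian by Lemma 2.1. □

The digraph consisting of one edge $uv$ has the Lorentzian polynomial $x_v(x_u+w(uv)y_v)$. Hence we get the following.

**Corollary 3.3.** *If the edge $e$ lies in no odd dicycle of $G$ and $f_{G-e,c}$ is Lorentzian, then $f_{G,c}$ is Lorentzian.*

## 4 Log-concavity

Let $M^{out}$ and $M^{in}$ be matroids on $V$. As in [10], an even factor $F$ is *independent* if $T(F)$ is independent in $M^{out}$ and $H(F)$ is independent in $M^{in}$.

**Theorem 4.1.** *Let $(G,c)$ be a hardly symmetric pair, and let $E_k$ be the sum of $w(F)$ over the independent even factors with $k$ edges. Let $m$ be the number of vertices with a leaving edge or the number of vertices with an entering edge, whichever is smaller. Then $E_0,\dots,E_m$ has no internal zeros, and*
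$$E_k^2\ \ge\ \Big(1+\frac1k\Big)\Big(1+\frac1{m-k}\Big)E_{k-1}E_{k+1}\qquad(0<k<m).$$

For free matroids and $c=0$, the numbers $E_k$ are the coefficients of $E(t)$. If $G$ consists of $m$ disjoint edges and $c=0$, then $E_k$ counts the common independent sets of size $k$ in two matroids. This case is due to Schweitzer [15], and it contains the strongest form of Mason's conjecture, proved in [2, 4].

Another consequence concerns fixed sets of tails and heads. Let $|T|=|H|+2$, and for $a,b\in\mathbb R^T_{\ge0}$ put
$$\Phi(a,b)=\sum_{u,v\in T,\ u\ne v}a_ub_v\,N(T-u-v,H).$$
Add two new vertices $s,s'$, with edges $us$ and $us'$ of $w$-weights $a_u$ and $b_u$. Then $\Phi(a,b)$ is the total weight of the even factors with tail set $T$ and head set $H+s+s'$.

**Corollary 4.2.** *If $(G,c)$ is a hardly symmetric pair, then $\Phi(a,b)^2\ge\Phi(a,a)\Phi(b,b)$.*

*Proof.* Differentiate $f_{G,c}$ by $x_v$ for $v\notin T$ and by $y_v$ for $v\in H$, and set $y=0$. The Hessian of the result is the matrix of $\Phi$. By Theorem 1.1 it has at most one positive eigenvalue. Thus the Gram matrix of $a,b$ is not positive definite. Its diagonal is nonnegative, so its determinant is at most zero. □

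If $G$ has no odd dicycle, then $\Phi(a,b)$ is a permanent with $a$ and $b$ as two of its columns, and we recover Alexandrov's inequality.

In the next section we show that Theorem 4.1 cannot be strengthened to real-rootedness, even without weights and matroids. Section 6 contains the identity for symmetric weights. Theorems 1.1 and 4.1 are proved in the last two sections.

## 5 An unweighted example with non-real zeros

Take a cycle $v_0v_1\dots v_8$ and a vertex $z$ adjacent to $v_0,v_3,v_6$, and direct all twelve edges both ways. Using six new vertices, attach a pendant edge leaving each of $v_1,v_4,v_7$ and a pendant edge entering each of $v_2,v_5,v_8$. The resulting digraph $G_0$ is hardly symmetric. It even has the special form associated with path-matchings in [11, Section 4]: a symmetric digraph with sources and sinks attached.

**Theorem 5.1.** *The polynomial $E(t)$ of $G_0$ has a non-real zero.*

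*Proof.* Let $B$ be the bipartite graph having an edge $u^+v^-$ for each edge $uv$ of $G_0$. The even factors are the matchings of $B$ that contain no odd dicycle of $G_0$.

Apart from isolated vertices, $B-z^+-z^-$ is an 18-cycle with six pendant edges, which we call the *ring*. The six copies of $v_0,v_3,v_6$ are called *hubs*. Around the ring, the hubs are alternately adjacent to $z^+$ and $z^-$. The pieces between them are alternately a single edge and a path with three edges, with matching polynomials
$$\alpha=1+t,\qquad \beta=1+3t+t^2 .$$
We write $[\alpha\beta\alpha]$, and so on, for the matching polynomial of a chain of consecutive pieces together with the hubs between them.

A vertex of the 18-cycle with $j\in\{0,1\}$ pendant edges has transfer matrix $\left(\begin{smallmatrix}1+jt&t\\1&0\end{smallmatrix}\right)$. The product over six consecutive vertices has determinant $t^6$ and trace
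$$\tau=1+8t+18t^2+11t^3+t^4 .$$
Direct calculation gives
$$\rho:=[\alpha\beta]=1+6t+9t^2+3t^3,\qquad \rho^2=\tau\alpha\beta-t^3(\alpha^2+\beta^2),$$
$$[\alpha\beta\alpha]=\tau\alpha-t^3\beta,\qquad[\beta\alpha\beta]=\tau\beta-t^3\alpha .$$
By the Cayley–Hamilton theorem, the ring has matching polynomial $\tau^3-3t^6\tau$, and
$$[\alpha\beta\alpha\beta\alpha]=\tau[\alpha\beta\alpha]-t^6\alpha,\quad[\beta\alpha\beta\alpha\beta]=\tau[\beta\alpha\beta]-t^6\beta,\quad[\alpha\beta\alpha\beta\alpha\beta]=(\tau^2-t^6)\rho .$$
The matchings of $B$ covering exactly one of $z^+,z^-$ contribute $6t(\tau^2-t^6)\rho$. Those covering both contribute
$$3t^2\big(\alpha[\beta\alpha\beta\alpha\beta]+\beta[\alpha\beta\alpha\beta\alpha]+[\alpha\beta\alpha][\beta\alpha\beta]\big)=3t^2\big((\tau^2-t^6)\alpha\beta+2\tau\rho^2\big).$$

The odd dicycles of $G_0$ are two of length nine and six of length five. No two are vertex-disjoint, so a matching of $B$ contains at most one of them. We must therefore subtract $2t^9+6t^5\rho^2$, and we obtain
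$$E(t)=(\tau-2t^3)(\tau+t^3)^2+3t(\tau^2-t^6)(2\rho+t\alpha\beta)+6t^2(\tau-t^3)\rho^2 .$$
Its coefficients $E_0,\dots,E_{13}$ are
$$1,\ 30,\ 387,\ 2819,\ 12813,\ 37941,\ 74286,\ 95802,\ 79827,\ 41502,\ 12735,\ 2091,\ 151,\ 3 .$$

Let $\zeta_1,\dots,\zeta_{13}$ be the zeros of $g(\zeta)=\zeta^{13}E(-1/\zeta)$. Horner's scheme gives $g(\frac52+\varepsilon)=g_0+g_1\varepsilon+g_2\varepsilon^2+\cdots$ with
$$76<g_0<77,\qquad -178<g_1<-177,\qquad 1132<g_2<1133 .$$
Hence $\sum_i(\frac52-\zeta_i)^{-2}=(g_1^2-2g_0g_2)/g_0^2<0$, so some $\zeta_i$ is not real. □

In particular, "Lorentzian" cannot be replaced by "stable" in Theorem 1.1.

## 6 Structure of the symmetric case

In this section $G$ is symmetric and $w(uv)=w(vu)$. We regard $w$ as a weight function on the complete undirected graph on $V$, equal to zero on the missing edges.

Let $h(U)$ be the total weight of the perfect matchings of $U$. Thus $h(\emptyset)=1$, and $h(U)=0$ if $|U|$ is odd. For a path $Q$, we write $U-Q$ for $U-V(Q)$. The following lemma is the classical superposition argument, as in the Christoffel–Darboux identities of [9].

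**Lemma 6.1.** *We have $N(U,U)=h(U)^2$. For distinct $s,t\in U$,*
$$N(U-t,U-s)=\sum_{Q}w(Q)\,h(U-Q)^2=h(U-s)h(U-t)+h(U)h(U-s-t),\tag{1}$$
*where $Q$ runs over the $s$–$t$ paths in $U$.*

*Proof.* The union of an ordered pair of perfect matchings of $U$ consists of doubled edges and even cycles of length at least four. Each such cycle can be split between the matchings in two ways, and it can be oriented in two ways. This proves the first statement.

An even factor counted by $N(U-t,U-s)$ consists of an $s$–$t$ dipath and even dicycles covering the rest of $U$. This gives the first equality in (1).

If $|U|$ is odd, superimpose perfect matchings of $U-s$ and $U-t$. If $|U|$ is even, superimpose perfect matchings of $U$ and $U-s-t$. In either case we obtain an $s$–$t$ path $Q$ with $|U-Q|$ even, together with an ordered pair of perfect matchings of $U-Q$. This is a weight-preserving bijection, since the splitting of $Q$ between the two matchings is forced. The other product in (1) is zero by parity. □

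Fix distinct $s,t\in V$, and let $q_{st}$ be the quadratic form obtained by differentiating $f_{G,c}$ by all $y_v$ with $v\ne s,t$. For $U\subseteq V$ define the linear form
$$L(U)=\sum_{u\in U}h(U-u)\,x_u .$$

**Lemma 6.2.** *With $Q$ running over the $s$–$t$ paths in $V$,*
$$\begin{aligned}q_{st}+\sum_Qw(Q)\,L(V-Q)^2={}&\big(h(V)y_s+L(V-s)\big)\big(h(V)y_t+L(V-t)\big)\\&+L(V)\big(h(V-t)y_s+h(V-s)y_t+L(V-s-t)\big).\end{aligned}\tag{2}$$
*Consequently $q_{st}$ has at most one positive eigenvalue.*

*Proof.* We compare the two sides as polynomials in $y_s$ and $y_t$. The coefficient of $y_sy_t$ in $q_{st}$ is $N(V,V)=h(V)^2$. By Lemma 6.1, the coefficient of $y_s$ is
$$\sum_{u\in V}N(V-u,V-t)\,x_u=h(V-t)L(V)+h(V)L(V-t).$$
Both agree with the right-hand side, and the same holds for $y_t$.

The remaining terms of $q_{st}$ come from even factors with head set $V-s-t$. Such a factor consists of two dipaths starting at $s$ and $t$, possibly single vertices, and of even dicycles covering the other vertices. If the dipaths end at $u$ and $v$, its contribution is $w(F)x_ux_v$.

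Add a new vertex $r$, put $W=V+r$, and give each edge $\{r,u\}$ the weight $x_u$. Then $h(U+r)=L(U)$ for every $U\subseteq V$. Joining the ends $u$ and $v$ to $r$ turns the two dipaths into an $s$–$t$ path through $r$, and every such path arises exactly once. Summing over the dicycles by Lemma 6.1, we get
$$q_{st}\big|_{y=0}=\sum_{Q\ni r}w(Q)\,h(W-Q)^2 .$$
The corresponding sum over the $s$–$t$ paths avoiding $r$ is the sum of squares in (2). So at $y=0$ the left-hand side of (2) is the sum over all $s$–$t$ paths in $W$. Since (1) is a polynomial identity in the weights, it applies to $W$, and this sum equals
$$L(V-s)L(V-t)+L(V)L(V-s-t).$$
This proves (2).

If $|V|$ is even, then $L(V)=0$. If $|V|$ is odd, then $h(V)=0$ and $L(V-s)=0$. In both cases the right-hand side of (2) is a single product of two linear forms, so it vanishes on a hyperplane. On this hyperplane $q_{st}\le0$, and hence $q_{st}$ has at most one positive eigenvalue. □

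## 7 Proof of Theorem 1.1

*Proof of Theorem 1.1.* We begin with sufficiency.

**Claim 7.1.** *If $G$ is symmetric and $c(uv)=c(vu)$ for every edge, then $f_{G,c}$ is Lorentzian.*

*Proof.* We use induction on $|V|$, the case $|V|\le1$ being trivial. The support is M-convex by Lemma 2.3. Consider a partial derivative of order $|V|-2$. As $f_{G,c}$ is multi-affine, we may assume that it is taken by distinct variables. If these are all $y$-variables, then Lemma 6.2 applies.

Otherwise some $x_z$ is among them. Let $G'$ be obtained from $G$ by deleting the edges leaving $z$. Then
$$\partial_{x_z}f_{G,c}=\partial_{x_z}f_{G',c}.$$
The digraph $G'$ arises from $G-z$ by adding an isolated vertex and then edges that lie in no dicycle. By induction and Corollary 3.3, $f_{G',c}$ is Lorentzian. So our derivative has at most one positive eigenvalue. □

Now let $(G,c)$ be any hardly symmetric pair. By Lemma 2.4, rescaling and Claim 7.1, the polynomial of each non-bipartite block is Lorentzian. Every odd dicycle lies in one such block. Starting from the edgeless digraph on $V$, we can therefore add these blocks one at a time by Lemma 3.2, and then the remaining edges by Corollary 3.3. Thus $f_{G,c}$ is Lorentzian.

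For necessity, suppose that $f_{G,c}$ is Lorentzian. By Lemma 2.3, $G$ is hardly symmetric. For a symmetric edge put $\theta(uv)=c(uv)-c(vu)$, and extend $\theta$ additively to dipaths and dicycles. Suppose for contradiction that some odd dicycle $C$ has $\theta(C)\ne0$, and choose a shortest one.

Differentiating by $x_v$ and setting $y_v=0$ for all $v\notin V(C)$ gives the polynomial of the subgraph induced by $V(C)$. So we may assume that $V=V(C)$. Then $n=|V|$ is odd, and $G$ is symmetric by Lemma 2.4.

**Claim 7.2.** *There is a vertex $z$ incident with no chord of $C$, and a function $\pi:V-z\to\mathbb R$ such that $\theta(ab)=\pi(b)-\pi(a)$ for every edge $ab$ of $G-z$.*

*Proof.* If $C$ has no chord, then any $z$ will do. So assume that there is a chord, whence $n\ge5$.

A chord $e$ divides $C$ into a dipath $P(e)$ of even length at least two and a dipath $P'(e)$ of odd length at least three. Direct $e$ from the first vertex of $P(e)$ to the last. Then $P(e)+\overline e$ is an odd dicycle shorter than $C$, so
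$$\theta(e)=\theta(P(e)),\qquad \theta(\overline e)=\theta(P'(e))-\theta(C).\tag{3}$$

We show that for distinct chords $e$ and $g$,

$(*)$ one of $P(e)$, $P(g)$ contains the other, or one is obtained from the other by a shift of one step along $C$.

Suppose first that $e$ and $g$ do not cross, and that neither of $P(e)$, $P(g)$ contains the other. Then either $P(e)$ and $P(g)$ are edge-disjoint, or $P'(e)$ and $P'(g)$ are. In the first case replace these two dipaths of $C$ by $e$ and $g$. In the second case replace them by $\overline e$ and $\overline g$. We get a shorter odd dicycle. By (3) its $\theta$-value is $\theta(C)$ or $-\theta(C)$, respectively, a contradiction.

Suppose next that $e=ab$ and $g=a'b'$ cross. Exchanging them if necessary, we may assume that $a,a',b,b'$ appear in this order on $C$. Consider the dicycle that uses $e$, goes backwards along $C$ from $b$ to $a'$, uses $g$, and goes forwards along $C$ from $b'$ to $a$. By (3) its $\theta$-value is $\theta(C)$. Its length is
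$$n+2-|C[a,a']|-|C[b,b']| .$$
This is odd, since both subtracted lengths have the parity of $|C[a',b]|$. By the choice of $C$, both are equal to one. This proves $(*)$.

Number the vertices along $C$ modulo $n$ so that a longest dipath $P(e)$ is $C[0,k]$. Here $k\le n-3$. By $(*)$, every $P(g)$ is contained in $C[0,k]$, or equals $C[1,k+1]$, or equals $C[-1,k-1]$. As $n\ge5$, the last two dipaths violate $(*)$, so they cannot both occur.

Hence the dipaths $P(g)$ together cover at most $k+2<n$ vertices. Let $z$ be an uncovered vertex, and define $\pi$ by summing $\theta$ along the dipath $C-z$. By (3), the required equation also holds on the chords. □

Let $u,z,v$ be consecutive on $C$. Extend $\pi$ to $z$ so that $\theta(zv)=\pi(v)-\pi(z)$, and rescale by $\pi$. Now $\theta(uz)=\theta(C)$, and $\theta$ vanishes on all edges other than $uz$ and $zu$. For $s,t\in V$ put
$$p(s,t)=N(V-t,V-s).$$

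**Claim 7.3.** *The matrix $p$ has rank at most one.*

*Proof.* Let $s\ne s'$ and $t\ne t'$. Differentiate $f_{G,c}$ by all $y$-variables except $y_s$ and $y_{s'}$, and set all $x$-variables except $x_t$ and $x_{t'}$ to zero. Since $n$ is odd, $N(V,V)=0$. So the resulting Lorentzian form is
$$\gamma\,x_tx_{t'}+y_{s'}\big(p(s,t)x_t+p(s,t')x_{t'}\big)+y_s\big(p(s',t)x_t+p(s',t')x_{t'}\big)$$
for some $\gamma$. If $p(s,t)p(s',t')\ne p(s,t')p(s',t)$, then this form is nondegenerate on $\mathbb R^4$. It vanishes on the plane $x=0$, so it has two positive eigenvalues, a contradiction. □

By Claim 7.3,
$$p(u,v)\,p(v,z)\,p(z,u)=p(v,u)\,p(z,v)\,p(u,z).\tag{4}$$
The three factors on the left are positive. For $p(v,z)$ and $p(z,u)$, take a Hamiltonian dipath of $C$. For $p(u,v)$, take the dipath $u,z,v$ and cover the rest of $C$ by dicycles of length two.

For $s\ne t$, an even factor counted by $p(s,t)$ has an $s$–$t$ dipath of even length as a component. Reversing all edges is a bijection onto the even factors counted by $p(t,s)$. Since $u$ and $v$ are the only neighbours of $z$, we have the following.

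- A factor counted by $p(u,v)$ contains $uz$, since it has an edge entering $z$ and no edge leaving $v$. It does not contain $zu$, since no edge enters $u$.
- A factor counted by $p(v,z)$ contains $uz$, since its dipath is not the single edge $vz$. It does not contain $zu$, since no edge leaves $z$.
- A factor counted by $p(z,u)$ contains neither edge, since no edge enters $z$ and its dipath is not the single edge $zu$.

So the left-hand side of (4) is $\exp(2\theta(C))$ times the right-hand side. This contradicts $\theta(C)\ne0$, and hence $(G,c)$ is hardly symmetric. □

## 8 Proof of Theorem 4.1

*Proof of Theorem 4.1.* Reversing all edges and exchanging the two matroids preserves hard symmetry and the numbers $E_k$. So we may assume that $m=|V_0|$, where $V_0$ is the set of vertices with a leaving edge. By Theorem 1.1, differentiating by $x_v$ for all $v\notin V_0$ gives the Lorentzian polynomial
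$$\sum_{T\subseteq V_0,\ H\subseteq V}N(T,H)\,x^{V_0-T}y^H .$$

Apply Lemma 2.2 to the independent sets of the restriction of $M^{out}$ to $V_0$, and to the spanning sets of the dual of $M^{in}$. It shows that
$$\sum_{\substack{T\subseteq V_0\\ T\text{ independent in }M^{out}}}\xi^{m-|T|}(x')^T\qquad\text{and}\qquad\sum_{H\text{ independent in }M^{in}}\eta^{|H|}(y')^{V-H}$$
are Lorentzian. We use Lemma 3.1 twice, pairing $x$ with $x'$ and then $y$ with $y'$. As $|T(F)|=|H(F)|=|F|$, the result is
$$\sum_{k=0}^mE_k\,\xi^{m-k}\eta^k .$$
This form is therefore Lorentzian, and the theorem follows from the last statement of Lemma 2.1. □
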